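\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{{\rm E}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\var}{{\rm Var}}
\newcommand{\cum}{{\rm cum}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Convergence Rate of the\\ AR(2)-Based Estimator of Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kreiss, Maouris and Paparoditis (2025) studied the Yule-Walker AR(2) fit to a stationary time series whose spectral density has a peak of width $\delta_n\sim n^{-\alpha}$. Their main theorem states that, for $0<\alpha<1/3$, the fitted coefficients and the fitted peak frequency differ from their population values by $O_P(n^{-(1+\alpha)/2})$. We give a short and self-contained proof in the time domain. It combines the difference equation of the process with one elementary variance bound, and it needs no periodogram covariances, Riemann sums or singular integrals. The same argument works under weaker summability conditions and for all $0<\alpha<1$.
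\end{abstract}

\section{Introduction}

A classical way to determine the length of a cycle, which goes back to Yule (1927), is to fit a second order autoregression and to locate the maximum of the fitted spectral density. Kreiss, Maouris and Paparoditis (2025), henceforth KMP, asked how accurate this method is when the data have a sharp spectral peak but need not follow an AR(2) model. They considered the spectral densities
\begin{equation}\label{eq.f}
f_\delta(\lambda)=\frac{f_U(\lambda)}{|A(e^{-i\lambda})|^{2}},\qquad
A(z)=(1-re^{i\lambda_0}z)(1-re^{-i\lambda_0}z)=1-2r\cos(\lambda_0)z+r^2z^2,
\end{equation}
where $\lambda_0\in(0,\pi)$, $r=1-\delta\in(0,1)$ and $f_U$ belongs to a weakly dependent, possibly nonlinear process $\{U_t\}$. For a sample of size $n$ and $\delta\sim n^{-\alpha}$, $0<\alpha<1/3$, their Theorem~1 gives the rate $n^{-(1+\alpha)/2}$ for the estimated coefficients and peak frequency. Their proof, the only one we know of, works in the frequency domain. It expands the covariances of the periodogram ordinates, approximates the resulting sums by integrals and then bounds these integrals near the peak.

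The same rate is familiar from the theory of a real root close to unity; see Giraitis and Phillips (2006) and Phillips and Magdalinos (2007a) for the AR(1) model, and Giraitis and Phillips (2012) for sample autocorrelations of linear processes. The closest analogue is due to Phillips and Magdalinos (2007b), who obtain this rate for all $0<\alpha<1$ in an AR(1) model with weakly dependent errors and identify the bias caused by the dependence. Nearly unstable autoregressions of higher order with white noise errors are treated by Pro\"{\i}a (2019) and Badreau and Pro\"{\i}a (2022). From this literature we take the idea, already present in Mann and Wald (1943), of using the difference equation to reduce the estimation error to cross products of the noise with the observations.

The purpose of this note is to show that this idea gives the theorem of KMP in a few steps, without any linear or martingale structure of $\{U_t\}$. The difference equation expresses the first two autocorrelations of the observed process $\{X_t\}$ linearly through the ratios $\E(U_{t+k}X_t)/\E(X_t^2)$, $k=1,2$. The numerators are bounded and the denominator is of order $\delta^{-1}$. A single variance bound, uniform in the lag $k$, shows that the numerators are estimated with absolute error, and the denominator with relative error, of order $(n\delta)^{-1/2}$. The ratios are therefore estimated with an error of order $\delta(n\delta)^{-1/2}=(\delta/n)^{1/2}$, which is the required rate. No result of KMP or of the other papers just cited is used.

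Section 2 describes the process and its best AR(2) approximation. Section 3 introduces the estimator, states the theorem and compares it with that of KMP. The proofs are given in Section 4.

Throughout, $L$ is the lag operator and $\|Y\|=(\E Y^2)^{1/2}$. The letter $C$ denotes positive constants which depend only on $\lambda_0$ and on the numbers $m$, $K_2$, $K_4$ introduced below, and $a\asymp b$ means $b/C\le a\le Cb$. The dependence of the process and of its moments on $\delta$ is suppressed in the notation.

\section{The Best AR(2) Approximation Near a Pole}

We consider the following class of processes.

\begin{assumption}\label{as.1}
For $\delta\in(0,1)$ and $\lambda_0\in(0,\pi)$, the process $\{X_t,t\in\Z\}$ is the stationary solution of $A(L)X_t=U_t$, that is,
\begin{equation}\label{eq.rec}
X_t-2r\cos(\lambda_0)X_{t-1}+r^2X_{t-2}=U_t .
\end{equation}
Here $\{U_t,t\in\Z\}$ is stationary with mean zero, autocovariance function $\gamma_U$ and spectral density $f_U\ge m>0$.
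\end{assumption}

\noindent{\bf Remark.} The spectral density of $\{X_t\}$ is then (\ref{eq.f}). KMP word their Assumption~1 in terms of (\ref{eq.f}), but they work with the process (\ref{eq.rec}); see their Lemma~1(iv) and the proof of their Lemma~3. It is through (\ref{eq.rec}) that a condition on the cumulants of $\{U_t\}$ says something about the data. An example at the end of Section 4 shows that the theorem has to be read in this way.

\begin{assumption}\label{as.2}
The process $\{U_t\}$ is fourth order stationary, and
\[
K_2:=\sum_{h\in\Z}|\gamma_U(h)|<\infty,\qquad
K_4:=\sum_{h_1,h_2,h_3\in\Z}|\cum(U_0,U_{h_1},U_{h_2},U_{h_3})|<\infty .
\]
\end{assumption}

\noindent This is weaker than Assumption~2 of KMP, in which the summands carry weights that grow linearly in the lags.

Let $\gamma(h)=\E(X_{t+h}X_t)$, $\rho(h)=\gamma(h)/\gamma(0)$ and $c(k)=\E(U_{t+k}X_t)$. Equation (\ref{eq.rec}) at time $t+k$, multiplied by $X_t$, gives
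\begin{equation}\label{eq.c}
c(k)=\gamma(k)-2r\cos(\lambda_0)\gamma(k-1)+r^2\gamma(k-2).
\end{equation}
Take $k=1,2$ and divide by $\gamma(0)$. Since $\gamma$ is even, we arrive at the triangular system
\begin{equation}\label{eq.tri}
(1+r^2)\rho(1)=2r\cos(\lambda_0)+\frac{c(1)}{\gamma(0)},\qquad
\rho(2)=2r\cos(\lambda_0)\rho(1)-r^2+\frac{c(2)}{\gamma(0)} .
\end{equation}
The next lemma gives the size of its terms. Parts (ii) and (iii) also appear in Lemma~1 of KMP.

\begin{lemma}\label{le.pop}
Under Assumptions \ref{as.1} and \ref{as.2},
\begin{enumerate}
\item[(i)] $|c(k)|\le C$ for all $k\in\Z$;
\item[(ii)] $\gamma(0)\asymp\delta^{-1}$;
\item[(iii)] $|\rho(h)-\cos(h\lambda_0)|\le C\delta$ for $h=1,2$.
\end{enumerate}
\end{lemma}

By the Yule-Walker equations, the coefficients of the best mean square AR(2) approximation and its peak frequency are
$(a_{1,\delta},a_{2,\delta},\lambda_{0,\delta})=\Psi(\rho(1),\rho(2))$, where $\Psi(x,y)=(a_1,a_2,\lambda)$ is defined by
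\begin{equation}\label{eq.Psi}
a_1=\frac{x(1-y)}{1-x^2},\qquad a_2=\frac{y-x^2}{1-x^2},\qquad
\lambda=\arccos\Big(\frac{a_1(1-a_2)}{-4a_2}\Big).
\end{equation}
At the point $p_0=(\cos\lambda_0,\cos2\lambda_0)$ we have $1-x^2=\sin^2\lambda_0>0$ and $(a_1,a_2)=(2\cos\lambda_0,-1)$, so the argument of the arccosine is $\cos\lambda_0\in(-1,1)$. Hence $\Psi$ is smooth near $p_0$, and there is a closed disc $\mathcal D$ centered at $p_0$, depending only on $\lambda_0$, on which $a_2<0$ and $\Psi$ is well defined and Lipschitz continuous. In particular, Lemma~\ref{le.pop}(iii) yields $\lambda_{0,\delta}=\lambda_0+O(\delta)$ as $\delta\to0$.

\section{Rate of Convergence of the AR(2)-Based Estimator}

We use exactly the estimator of KMP. Given $X_1,\ldots,X_n$, $n\ge3$, let
\[
\widehat\gamma(h)=\frac{2\pi}{n}\sum_{1\le|j|\le\lfloor n/2\rfloor}I_n(\lambda_{j,n})\cos(\lambda_{j,n}h),\qquad
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-i\lambda t}\Big|^2,
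\]
where $\lambda_{j,n}=2\pi j/n$. Put $\widehat\rho(h)=\widehat\gamma(h)/\widehat\gamma(0)$ and
\[
(\widehat a_{1,\delta},\widehat a_{2,\delta},\widehat\lambda_{0,\delta})=\Psi(\widehat\rho(1),\widehat\rho(2)).
\]
For the analysis we introduce the averages
\[
\overline\gamma(h)=\frac1n\sum_{t=1}^nX_{t+h}X_t,\qquad
\overline c(k)=\frac1n\sum_{t=1}^nU_{t+k}X_t,\qquad h,k\in\Z .
\]
They involve unobserved variables, but they are unbiased for $\gamma(h)$ and $c(k)$, and by (\ref{eq.rec}) the identity (\ref{eq.c}) holds exactly with $(\overline c,\overline\gamma)$ in place of $(c,\gamma)$. Little is lost in passing from $\widehat\gamma$ to $\overline\gamma$.

\begin{proposition}\label{pr.edge}
Under Assumptions \ref{as.1} and \ref{as.2},
$\E|\widehat\gamma(h)-\overline\gamma(h)|\le C(n\delta)^{-1}$ for $|h|\le2$.
\end{proposition}

\noindent The following bound is the only place where fourth moments enter.

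\begin{lemma}\label{le.var}
Under Assumptions \ref{as.1} and \ref{as.2},
$\|\overline c(k)-c(k)\|\le C(n\delta)^{-1/2}$ for all $k\in\Z$.
\end{lemma}

\noindent We now let $\delta=\delta_n$ depend on the sample size.

\begin{assumption}\label{as.3}
$\delta_n\to0$ and $n\delta_n\to\infty$ as $n\to\infty$.
\end{assumption}

\begin{theorem}\label{th.1}
Under Assumptions \ref{as.1}, \ref{as.2} and \ref{as.3}, the estimators are well defined with probability tending to one, and
\begin{enumerate}
\item[(i)] $\widehat a_{k,\delta_n}-a_{k,\delta_n}=O_P\big((\delta_n/n)^{1/2}\big)$ for $k=1,2$;
\item[(ii)] $\widehat\lambda_{0,\delta_n}-\lambda_{0,\delta_n}=O_P\big((\delta_n/n)^{1/2}\big)$.
\end{enumerate}
In particular, if $\delta_n\sim n^{-\alpha}$ with $0<\alpha<1$, all three errors are $O_P(n^{-(1+\alpha)/2})$.
\end{theorem}

\noindent{\bf Remark.} Theorem~1 of KMP is contained in the case $0<\alpha<1/3$. The limiting rate $n^{-2/3}$ found there thus comes from the restriction on $\alpha$, and sharper peaks give rates arbitrarily close to $n^{-1}$. As in KMP, the centering in (ii) is $\lambda_{0,\delta_n}$, and replacing it by $\lambda_0$ adds a deterministic error $O(\delta_n)$. The time domain argument also avoids the bound $\sum_h|h||\gamma(h)|=O(\delta^{-2})$ in Lemma~3(ii) of KMP, on which their periodogram expansions rest. That bound needs correction, because the sum is at least of order $\delta^{-3}$; see the end of Section 4.

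\section{Proofs and Complements}

Multiplying the geometric series for the two factors of $1/A(z)$ gives
\[
X_t=\sum_{j\ge0}b_jU_{t-j},\qquad
b_j=r^j\sum_{l=0}^je^{i(2l-j)\lambda_0}=r^j\,\frac{\sin((j+1)\lambda_0)}{\sin\lambda_0}.
\]
Consequently,
\begin{equation}\label{eq.b}
|b_j|\le C,\qquad \sum_{j\ge0}|b_j|\le C\delta^{-1},\qquad \sum_{j\ge0}b_j^2\le C\delta^{-1}.
\end{equation}

\medskip
\noindent{\bf Proof of Lemma \ref{le.pop}:}
Since $c(k)=\sum_{j\ge0}b_j\gamma_U(k+j)$, assertion (i) follows from $|b_j|\le C$ and $K_2<\infty$. By (i) and (\ref{eq.b}), $\gamma(0)=\sum_{j\ge0}b_jc(-j)\le C\delta^{-1}$. For the lower bound, note that $|1-re^{ix}|\le\min\{2,\delta+|x|\}$. Thus $|A(e^{-i\lambda})|\le4\delta$ for $|\lambda-\lambda_0|\le\delta$, and
\[
\gamma(0)\ge\int_{\lambda_0-\delta}^{\lambda_0+\delta}f_\delta(\lambda)\,d\lambda\ge 2\delta\,\frac{m}{16\delta^2}=\frac{m}{8\delta}.
\]
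This proves (ii). By (i) and (ii), the ratios $c(k)/\gamma(0)$ in (\ref{eq.tri}) are $O(\delta)$. As $r=1-\delta$, the first equation gives $\rho(1)=\cos\lambda_0+O(\delta)$, and the second then gives $\rho(2)=2\cos^2\lambda_0-1+O(\delta)$. This is (iii).
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{pr.edge}:}
We start, like KMP in their Proposition~1, from the classical link between the periodogram and the circular autocovariances. Let $[s]\in\{1,\ldots,n\}$ be congruent to $s$ modulo $n$, and let $M_z=n^{-1}\sum_{t=1}^nz^tX_t$ for $z=\pm1$. The indices $j$ in the definition of $\widehat\gamma(h)$ cover every residue modulo $n$ once, except that $0$ is missing and, for even $n$, the residue $n/2$ occurs twice. The orthogonality of the $n$th roots of unity therefore gives
\[
\widehat\gamma(h)=\frac1n\sum_{t=1}^nX_{[t+h]}X_t-M_1^2+\mathbf 1_{\{n\text{ even}\}}(-1)^hM_{-1}^2 .
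\]
The average on the right differs from $\overline\gamma(h)$ in at most two summands. Since $\E|X_sX_t|\le\gamma(0)$, the expected absolute difference is at most $4\gamma(0)/n\le C(n\delta)^{-1}$.

To bound $M_z$, multiply (\ref{eq.rec}) by $z^t/n$ and sum over $t=1,\ldots,n$. For $l=1,2$, the sum $\sum_{t=1}^nz^tX_{t-l}$ differs from $z^lnM_z$ by $2l$ terms of the form $\pm X_s$. Hence
\[
\|A(z)M_z\|\le\Big\|\frac1n\sum_{t=1}^nz^tU_t\Big\|+\frac{8\gamma(0)^{1/2}}{n}
\le\Big(\frac{K_2}{n}\Big)^{1/2}+\frac{C}{n\delta^{1/2}}\le C(n\delta)^{-1/2}.
\]
Because $A(\pm1)=(r\mp\cos\lambda_0)^2+\sin^2\lambda_0\ge\sin^2\lambda_0$, we get $\E M_z^2\le C(n\delta)^{-1}$.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{le.var}:}
We apply the row sum test of Schur (1911) to the covariance matrix of the products $Y_p=U_sU_t$, $p=(s,t)\in\Z^2$. (For related variance inequalities for quadratic forms, see Yaskov (2015).) By the definition of the fourth cumulant,
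\[
\cov(U_sU_t,U_uU_v)=\gamma_U(s-u)\gamma_U(t-v)+\gamma_U(s-v)\gamma_U(t-u)+\cum(U_s,U_t,U_u,U_v).
\]
Summing over $(u,v)$ shows that $\sum_q|\cov(Y_p,Y_q)|\le 2K_2^2+K_4$ for every $p$. For absolutely summable real weights $w_p$, the series $\sum_pw_pY_p$ converges in mean square, and
\[
\var\Big(\sum_pw_pY_p\Big)\le\sum_{p,q}\frac{w_p^2+w_q^2}{2}\,|\cov(Y_p,Y_q)|\le(2K_2^2+K_4)\sum_pw_p^2 .
\]
Now $\overline c(k)=\sum_{t=1}^n\sum_{j\ge0}(b_j/n)\,U_{t+k}U_{t-j}$ is such a series, with mean $c(k)$. The ordered pairs $(t+k,t-j)$ occurring in it are distinct, so by (\ref{eq.b}) we have $\sum_pw_p^2=n^{-1}\sum_jb_j^2\le C(n\delta)^{-1}$.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th.1}:}
Write $\delta=\delta_n$ and $\varepsilon=(n\delta)^{-1/2}$, so that $\varepsilon\to0$ and $\delta\varepsilon=(\delta/n)^{1/2}$. For $k=1,2$, define $\widehat c(k)$ by (\ref{eq.c}) with $\widehat\gamma$ in place of $\gamma$. Since $(\overline c,\overline\gamma)$ also satisfies (\ref{eq.c}), Proposition~\ref{pr.edge} and Lemma~\ref{le.var} give
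\begin{equation}\label{eq.num}
\widehat c(k)=\overline c(k)+O_P(\varepsilon^2)=c(k)+O_P(\varepsilon).
\end{equation}
Next, insert $X_t=\sum_jb_jU_{t-j}$ for one of the two factors in $X_t^2$. By the triangle inequality, Lemma~\ref{le.var} and (\ref{eq.b}),
\[
\|\overline\gamma(0)-\gamma(0)\|=\Big\|\sum_{j\ge0}b_j\big(\overline c(-j)-c(-j)\big)\Big\|\le C\delta^{-1}\varepsilon .
\]
Together with Proposition~\ref{pr.edge} and $\gamma(0)\asymp\delta^{-1}$, this shows that
\begin{equation}\label{eq.den}
\widehat\gamma(0)=\gamma(0)\big(1+O_P(\varepsilon)\big).
\end{equation}
As $c(k)$ is bounded, (\ref{eq.num}) and (\ref{eq.den}) imply
\[
D_k:=\frac{\widehat c(k)}{\widehat\gamma(0)}-\frac{c(k)}{\gamma(0)}
=\frac1{\gamma(0)}\Big(\frac{c(k)+O_P(\varepsilon)}{1+O_P(\varepsilon)}-c(k)\Big)=O_P(\delta\varepsilon),\qquad k=1,2 .
\]
The function $\widehat\gamma$ is even, so (\ref{eq.tri}) also holds for $\widehat\rho$, $\widehat c$ and $\widehat\gamma$. Subtracting the two systems, we obtain
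\begin{equation}\label{eq.rho}
\widehat\rho(1)-\rho(1)=\frac{D_1}{1+r^2}=O_P(\delta\varepsilon),\qquad
\widehat\rho(2)-\rho(2)=\frac{2r\cos(\lambda_0)}{1+r^2}D_1+D_2=O_P(\delta\varepsilon).
\end{equation}
By Lemma~\ref{le.pop}(iii) and (\ref{eq.rho}), the points $(\rho(1),\rho(2))$ and $(\widehat\rho(1),\widehat\rho(2))$ both lie in the disc $\mathcal D$ with probability tending to one. On $\mathcal D$ the map $\Psi$ of (\ref{eq.Psi}) is well defined and Lipschitz continuous, so (\ref{eq.rho}) yields (i) and (ii).
\hfill$\Box$

\bigskip
We close by justifying two side remarks made in Sections 2 and 3. Neither is needed for the theorem.

\medskip
\noindent{\bf The role of equation (\ref{eq.rec}).}
Let $\{e_t\}$ be i.i.d.\ standard normal, let $\xi=\pm1/2$ with equal probabilities be independent of $\{e_t\}$, and let $A(L)X_t=e_t+\xi e_{t-1}$. The right hand side is white noise. Hence $\{X_t\}$ has the spectral density (\ref{eq.f}), with $f_U$ that of an unrelated Gaussian i.i.d.\ sequence, which satisfies all the summability conditions. Conditionally on $\xi$, our results apply with the input $e_t+\xi e_{t-1}$, and $c(1)$ equals $\xi$ instead of its unconditional value $0$. By (\ref{eq.tri}) and Lemma~\ref{le.pop}(ii), the conditional and unconditional lag one autocorrelations are at distance $\asymp\delta$. By (\ref{eq.rho}), $\widehat\rho(1)$ is within $o_P(\delta)$ of the conditional one. Since $x=a_1/(1-a_2)$ in (\ref{eq.Psi}) and $(\delta/n)^{1/2}=o(\delta)$, assertion (i) fails for this process. The form (\ref{eq.f}) of the spectral density alone is therefore not sufficient.

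\medskip
\noindent{\bf The order of $\sum_h|h||\gamma(h)|$.}
The proof of Lemma~\ref{le.pop} shows that $\sum_h|\gamma(h)|\ge2\pi f_\delta(\lambda_0)\ge\pi m/(8\delta^2)$, while $|\gamma(h)|\le C\delta^{-1}$ for every $h$. For a sufficiently small fixed $\eta>0$ and all small $\delta$, the lags $|h|\le\eta/\delta$ thus contribute at most half of this lower bound. The remaining lags give $\sum_h|h||\gamma(h)|\ge\eta\pi m/(16\delta^3)$.

\end{document}
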